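\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Cl}{Claim}
\newtheorem{Ass}{Assumption}
\newtheorem{Def}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Gb}{\mathrm{Gibbs}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Local public good provisioning without concavity:\\ The limits of local implementation in mixed Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a mechanism with local outcome functions can provide local public goods efficiently if utilities need not be concave. Networks are connected, and each action has at least three users in its neighborhood. Mechanisms are finite, or have compact message spaces and continuous outcomes, and are judged by their worst mixed Nash equilibrium at the worst utility profile. For every compact convex class of continuous utilities containing the zero function we prove a dichotomy. (i)~If the class satisfies Jensen's inequality for some generalized mean, every network has a finite, local, exactly budget balanced lottery mechanism whose equilibria are all efficient and individually rational up to any prescribed error. (ii)~Otherwise there are arbitrarily large networks of bounded degree on which every mechanism, whatever its taxes, either loses a constant amount of welfare per user or lets one user's message or lottery draw enter a constant fraction of all actions. For unrestricted $[0,1]$-valued utilities on $q$ actions we also determine the least possible loss on every network, in the limit of large $q$. It equals the least number of users whose neighborhoods are split when the network is divided into jurisdictions, each observing one leader. For each fixed $q\ge2$, mechanisms of bounded radius make the loss per user arbitrarily small on a family of bounded degree exactly when the family is hyperfinite.
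\end{abstract}

\section{Introduction}

A transmitter's power, a town's pollution control and the opening of a shared facility each matter to a small part of a large network. Sharma and Teneketzis \cite{ST} showed that such local public goods can be provided optimally by a mechanism that is itself local. Each action is computed from the messages of the users it affects, the taxes sum to zero, and every pure Nash equilibrium (NE) maximizes the welfare of the entire network.

Their theorem assumes concave utilities on convex action sets. As they point out, both of their applications meet this assumption only approximately: the wireless utilities are only close to concave, and advertising impressions are integers. The admission control and network formation problems that they leave open involve indivisible decisions. We therefore ask for which utilities a local mechanism can be efficient, and what the best local mechanism is when none can.

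Limited information does not settle these questions. In equilibrium a user can be induced to repeat what its neighbor says, so a local mechanism can carry every user's utility to every other user. The obstacle that we identify concerns coordination. As utilities vary, the optimum may jump between two distant action profiles, while mixed equilibria cannot jump. Somewhere in between, the users randomize independently and different parts of the network follow different plans. Concavity makes a compromise between plans harmless. We show that a generalized form of concavity is the only property that does so on all networks.

\subsection{Literature survey}

The mechanism of \cite{ST} builds on that of Hurwicz \cite{Hur}. Later mechanisms with local message exchange \cite{SA,HA} also require concave utilities, and \cite{HR} gives truthful local approximation mechanisms for particular graph problems. Without locality, concavity is not needed for Nash implementation \cite{Mas}. On finite sets of utility profiles, finite lottery mechanisms can even control all mixed equilibria \cite{AM,BCS}. Calsamiglia \cite{Cal} showed that nonconvex economies can require message spaces of infinite dimension. Our lower bounds are of a different kind, since they hold for messages of any size.

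The closest work is that of Hutchcroft, Rospuskova and Tamuz \cite{HRT}. They study a pure coordination game, restricted to strategies under which each agent takes each of two actions with probability one half. They prove that local communication allows nearly all neighbors to agree exactly on hyperfinite (amenable) graphs, and that following local leaders is optimal up to a square root. Peretz and Kraizberg \cite{PK} reduce the square root to a logarithmic factor. The symmetry restriction is essential there, and a designer is not bound by it. We impose no symmetry and allow arbitrary taxes. We show that with many actions leaders are optimal with no loss of any factor, and we classify utilities as well as networks.

Our condition on utilities is related to the symmetric fractional polymorphisms that describe when the basic linear programming relaxation solves a valued constraint problem \cite{TZ}; see also \cite{KOTYZ}, and \cite{BB} for distributed algorithms. Those operations round all variables with one shared random choice, whereas ours round them independently. Also, an equilibrium message may depend on the entire instance, so lower bounds for local algorithms do not apply to our problem. Continuity as an obstacle to aggregation is familiar from topological social choice \cite{CH}.

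\subsection{Contribution of the paper}

For finite, or compact and continuous, game forms evaluated at their worst mixed NE, we contribute: 1)~A necessary and sufficient condition on a compact convex class of utilities containing zero for nearly efficient local implementation on all networks (Theorems~\ref{T1} and~\ref{T2}). For real actions and classes containing three simple concave functions, the condition is ordinary concavity (Corollary~\ref{C1}). 2)~An exact formula for the least loss on each network when utilities are unrestricted and the number of actions tends to infinity, together with a budget balanced game form that approaches it (Theorem~\ref{T3}). 3)~A characterization of the bounded degree families of networks on which this loss is negligible (Corollary~\ref{C2}).

Section~\ref{S2} gives the model, two applications and the design problem. Section~\ref{S3} presents the game form and the theorems, and Section~\ref{S4} lists open questions. The proofs are in the appendices.

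\noindent{\bf Notation used in the paper:} $\Delta(X)$ is the set of probability measures on $X$, with the weak topology. We write $\ip{f}{\nu}=\int f\,d\nu$, and $\nu_l$ for the $l$th marginal of a measure $\nu$ on a product. $\TV$ is total variation distance, with values in $[0,1]$, and $\|\cdot\|$ is the Euclidean norm. We abbreviate $(a_j)_{j\in S}$ by $a_S$. For $f$ on a finite set $X$, $\Gb(f)$ is the distribution proportional to $e^{f}$. It is Lipschitz in $f$, and for $\beta>0$,
\begin{equation}\label{gibbs}
\ip{f}{\Gb(\beta f)}\ge\max f-\beta^{-1}\ln|X|.
\end{equation}

\section{The local public good provisioning problem}\label{S2}

\subsection{The network model (M)}

The users are $\N=\{1,\dots,N\}$. User $j$ has an action $a_j$ in a publicly known compact metric space $A$, such as an interval or a finite set. The utility of user $i$ depends only on the actions of a set $\R_i\ni i$, and $\C_j:=\{i: j\in\R_i\}$. Let $G$ be the undirected graph that joins $i$ to the other members of $\R_i$. The \emph{degree} $d$ of the network is the largest size of a set $\R_i$ or $\C_j$. The \emph{partners} of $i$ are $\Pa_i:=\bigcup_{j\in\R_i}\C_j$. Thus $\R_i\cup\C_i\subseteq\Pa_i$ and $|\Pa_i|\le d^2$.

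\begin{Ass}
$G$ is connected, and $|\C_j|\ge3$ for all $j$.
\end{Ass}

The second condition is taken from \cite{ST}, and serves to balance the budget.

\begin{Ass}
The utility $u_i:A^{\R_i}\to[0,1]$ belongs to a set $\U_i$ of continuous functions that is convex, is compact in the supremum norm, and contains $0$. The designer knows the network and the sets $\U_i$, but not the functions $u_i$.
\end{Ass}

\begin{Ass}
User $i$ pays a tax $t_i\in\mathbb{R}$ and maximizes the expectation of its payoff $u_i(a_{\R_i})-t_i$.
\end{Ass}

We study two kinds of domain. In the \emph{unrestricted domain on $q$ actions}, $|A|=q$ and $\U_i$ consists of all functions $A^{\R_i}\to[0,1]$.

In the second kind, one family of utilities is used on many networks. A \emph{class} $\U$ is a compact convex set of continuous functions $A^k\to[0,1]$ containing $0$. In a \emph{$\U$-network}, each user $i$ has a public list of $k$ distinct members $j(i,1),\dots,j(i,k)$ of $\R_i$, and $\U_i$ consists of the functions $u(a_{j(i,1)},\dots,a_{j(i,k)})$ with $u\in\U$. The list need not exhaust $\R_i$ or contain $i$.

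\begin{Def}
A \emph{mean} for $\U$ is a map $\varphi:\Delta(A)\to\Delta(A)$ such that
\begin{equation}\label{jensen}
\ip{u}{\varphi(\nu_1)\otimes\dots\otimes\varphi(\nu_k)}\ \ge\ \ip{u}{\nu}
\qquad\text{for all }u\in\U,\ \nu\in\Delta(A^k).
\end{equation}
\end{Def}

No continuity of $\varphi$ is assumed. If $\varphi(p)$ is the point mass at the expectation of $p$, then \eqref{jensen} is Jensen's inequality, so concave classes have a mean. Additively separable classes have the mean $\varphi(p)=p$.

\subsection{Applications}

Any bounded equicontinuous family of utilities generates a class: rescale it, add $0$, and take the closed convex hull. These operations do not affect whether a mean exists.

\subsubsection{Application A: Power allocation}
Let $a_1$ be the power of the transmitter that serves a user, and $a_2,\dots,a_k$ the interfering powers. A transmitter may serve several users. Suppose powers lie in a compact interval of positive numbers, and utility is an increasing concave function of the logarithm of the signal to interference and noise ratio. Such a utility is concave in the logarithms of the powers \cite{Chi}, so the geometric mean satisfies \eqref{jensen}. In contrast, no class containing the Shannon rate $\ln\big(1+a_1/(1+3a_2)\big)$ on $[0,1]^2$ has a mean (Appendix~\ref{AD}).

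\subsubsection{Application B: Admission control and link formation}
Let $a_j\in\{0,1\}$ indicate whether user $j$ is admitted, or whether its facility is open. A link that needs both of its ends has value $a_1a_2$. A service available from either of two neighbors has value $\max(a_1,a_2)$. Corollary~\ref{C1} shows that if users may also like or dislike a single action, then any such interaction rules out a mean.

\subsection{The decentralized provisioning problem $(P_D)$}

\noindent{\bf The centralized problem $(P_C)$} is
\[
W^*(u):=\max_{a\in A^{\N}}\ \sum_{i\in\N}u_i(a_{\R_i}).
\]

A \emph{game form} gives each user $i$ a message space $M_i$. After the messages $m_i$ are sent, independent uniform numbers $\xi_i$ are drawn, one at each user. The actions and taxes are measurable functions of the \emph{signals} $\omega_i:=(m_i,\xi_i)$. We use the following terms.
\begin{itemize}
\item The game form is \emph{regular} if each $M_i$ is a compact metric space, and the law of the action profile and the expected taxes are continuous in the message profile. Every game form with finite message spaces and bounded taxes is regular.
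\item Given sets $\Ob=(\Ob_j)_{j\in\N}$ of users, it is \emph{$\Ob$-local} if each $a_j$ depends only on $\omega_{\Ob_j}$.
\item It has \emph{reach at most $b$} if it is $\Ob$-local for some $\Ob$ in which each user lies in at most $b$ sets $\Ob_j$.
\item It has \emph{local taxes} if each $t_i$ depends only on $\omega_{\Pa_i}$. It is \emph{strictly local} if, in addition, each $a_j$ depends only on $\omega_{\C_j}$. This is the locality of the mechanism in \cite{ST}.
\item It is \emph{budget balanced} if $\sum_it_i=0$ for all messages and draws.
\end{itemize}
An \emph{$\eta$-equilibrium} is a profile of independent mixed messages from which no user can gain more than $\eta$ by deviating. From now on a NE is the case $\eta=0$. The \emph{loss} of a strategy profile is $W^*(u)-\E\sum_iu_i(a_{\R_i})$. The loss of a game form is the supremum of this quantity over all $u\in\prod_i\U_i$ and all NE at $u$.

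Problem $(P_D)$ is to determine
\[
\Ls(\Ob):=\inf\{\text{loss of }\Gamma:\ \Gamma\text{ is regular and }\Ob\text{-local}\}.
\]
In this infimum the taxes need be neither local nor balanced. The game forms that we construct have both properties.

\section{A decentralized provisioning mechanism and its optimality}\label{S3}

We first comment on the solution concept. In \cite{ST}, NE is justified for privately informed users by Nash's mass action interpretation \cite{Nash}. Under that interpretation users respond to the observed frequencies of other users' messages, and the stationary points include mixed equilibria. We therefore count all of them. Regularity excludes devices, such as asking users to name the largest integer, that remove unwanted equilibria by leaving users without a best reply; see \cite{Jac} for a critique of these devices.

\subsection{The game form}\label{GF}

The game form enforces a system of local equations, which we call a \emph{scheme}. A scheme specifies a finite set $B\subseteq A$ and a \emph{leader map} $\ell$, that is, a choice of $\ell(j)\in\Ob_j$ for each $j$. The \emph{jurisdiction} of $i$ is $J_i:=\ell^{-1}(i)$. For each user $i$ the scheme also specifies a set $X_i\subseteq B^{\R_i}$ of test profiles with a base point $x_i^0\in X_i$, and a compact convex set $Z_i$ of states in a Euclidean space. Put $\Theta_i:=[-1,1]^{X_i}$ and $Y_i:=\prod_{h\in\Pa_i}Z_h$. Finally, the scheme specifies Lipschitz maps
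\[
F_i:\Theta_i\times Y_i\to Z_i,\qquad g_i:Y_i\to\Delta(B^{J_i}),\qquad
(\tau_{ih})_{h\in\C_i}:Y_i\to\mathbb{R}^{\C_i},
\]
with $\sum_h\tau_{ih}=0$. They give the next state, a lottery over plans for $J_i$, and transfers. The \emph{type} of $i$ is the vector $\theta_i\in\Theta_i$ with $\theta_i(x)=u_i(x)-u_i(x_i^0)$. Fix a large number $\Lambda$, and for each $i$ a user $i'\in\C_i\setminus\{i\}$.

\noindent{\bf The message space:} User $i$ sends $m_i=(\hat\theta_i,y_i)$. The report $\hat\theta_i$ lies in a finite $1/\Lambda$-net of $\Theta_i$. The vector $y_i=(y_{ih})_{h\in\Pa_i}$, which estimates the states of $i$'s partners, lies in a finite $1/\Lambda$-net of $Y_i$.

\noindent{\bf The outcome function:} The draw $\xi_i$ generates four independent objects: a plan with law $g_i(y_i)$, a uniform $x\in X_i$, a uniform price $\rho\in[-1,1]$, and an event of probability $\Lambda^{-2}$ on which $i$ is \emph{tested}. The \emph{choice} of a tested user is $x$ if $\hat\theta_i(x)\ge\rho$, and $x_i^0$ otherwise.

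If no member of $\C_j$ is tested, $a_j$ is read from the plan of $\ell(j)$. Otherwise it is read from the choice of the tested member of $\C_j$ with the lowest index.

The taxes are the sum of three kinds of payment.
\begin{enumerate}
\item For each $i$, each $h\in\C_i$ pays $\tau_{ih}(y_i)$.
\item A tested user $i$ with $\hat\theta_i(x)\ge\rho$ pays $\rho$ to $i'$.
\item For each $h\in\Pa_i$, user $i$ pays the penalty $\Lambda\|y_{ih}-T_{ih}\|^2$, where
\begin{equation}\label{targets}
T_{ih}:=F_h(\hat\theta_h,y_h)\quad(h\ne i),\qquad T_{ii}:=y_{i'i}.
\end{equation}
The target $T_{ih}$ depends on the message of a single user other than $i$, and that user shares some set $\C_j$ with $i$. The penalty goes to a fixed third member of this set.
\end{enumerate}
This game form is finite, budget balanced and has local taxes. It is $\Ob$-local whenever $\C_j\subseteq\Ob_j$ for all $j$. The test is that of Becker, DeGroot and Marschak \cite{BDM}, used with small probability as in virtual implementation \cite{AM}. Quadratic penalties for disagreement appear in \cite{Hur,ST,SA}.

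We use two schemes, each with a large parameter $\beta$.

\noindent{\bf The price scheme} is for a $\U$-network with a mean. Claim~\ref{Cpsi} below supplies $B$ and a Lipschitz approximation $\psi:\Delta(B)\to\Delta(B)$ of the mean. Fix $b^0\in B^{\N}$. Let $\ell(j)=j$ and $x_i^0=b^0_{\R_i}$. Identify $X_i$ with $B^k$ by holding the unlisted actions at $b^0$, and let $Z_i=\Delta(B^k)$. For states $z$, let $z_{il}$ be the $l$th marginal of $z_i$. Let $p_j$ be the average of the $z_{il}$ with $j(i,l)=j$, or any fixed distribution if there are none. Define personalized prices
\[
\pi_{il}:=\beta\,(z_{il}-p_{j(i,l)})\in\mathbb{R}^B,\qquad \pi_i(x):=\sum_{l=1}^k\pi_{il}(x_l),
\]
and set
\[
F_i=\Gb\big(\beta(\theta_i-\pi_i)\big),\qquad g_j=\psi(p_j),\qquad
\tau_{ji}=\ip{\pi_{il}}{p_j}-\pi_{il}(b_j^0)\ \text{ if }j(i,l)=j.
\]
All other transfers are zero. The prices attached to each action sum to zero, so the transfers do too.

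\noindent{\bf The jurisdiction scheme} is for the unrestricted domain. Say that a leader map \emph{serves} $i$ if it is constant on $\R_i$, and let
\[
\kappa(\Ob):=\min_{\ell}\ \#\{i:\ \ell\text{ does not serve }i\}.
\]
Take a minimizing $\ell$, $B=A$, $X_i=A^{\R_i}$ and zero transfers. For each served $i$, fix a shortest path in $G$ from $i$ to $\ell(i)$. The state of $h$ has one component $z_h^i\in\Theta_i$ for each such path that contains $h$. The map $F_h$ sets this component to $\theta_i$ if $h=i$, and otherwise copies it from the preceding user on the path. The lottery $g_h$ is the Gibbs distribution of the function $\beta\sum_iz_h^i(a_{\R_i})$ on $A^{J_h}$, where the sum is over served $i\in J_h$.

\subsection{Properties of the game form}

The test makes each report nearly truthful, and the penalties make each estimate nearly correct. Every equilibrium therefore nearly solves $z_i=F_i(\theta_i,z_{\Pa_i})$. In the price scheme, each user then demands a nearly optimal lottery over its neighborhood at its own prices. These lotteries may be inconsistent with any joint lottery for the whole network. Inequality \eqref{jensen} replaces them by independent actions at almost no cost to anyone.

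\begin{theorem}\label{T1}
Let the class $\U$ have a mean. For every $d$ and $\varepsilon>0$ there are $K$ and $\eta>0$ with the following property. For every $\U$-network of degree at most $d$ and every initial profile $a^0\in A^{\N}$, there is a strictly local, budget balanced game form with at most $K$ messages per user such that, at every utility profile and every $\eta$-equilibrium:
\begin{itemize}
\item[(a)] each user $i$ has expected payoff at least $u_i(a^0_{\R_i})-\varepsilon$;
\item[(b)] the loss is at most $\varepsilon N$. \hfill$\boxtimes$
\end{itemize}
\end{theorem}

A NE exists because the game is finite. Since $\varepsilon$ is arbitrary, $\Ls(\Ob)=0$ on every $\U$-network when $\Ob_j=\C_j$. The next theorem shows that without a mean, even a very weak form of locality is costly.

\begin{theorem}\label{T2}
Let the class $\U$ have no mean. Then there are $d$, $c>0$ and arbitrarily large $\U$-networks of degree at most $d$ on which every regular game form of reach at most $cN$ has loss at least $cN$. \hfill$\boxtimes$
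\end{theorem}

The game form in Theorem~\ref{T2} may be tailored to the network, may use messages of any size, and may levy unbalanced taxes that depend on all messages. Thus, for efficiency on all networks of bounded degree, either immediate neighbors suffice or some signal must reach a constant fraction of the network.

\begin{Cor}\label{C1}
Let $k\ge2$, and let $\U$ contain positive multiples of the functions $a_1$ and $1-a_1$.
\begin{itemize}
\item[(a)] Let $A=[0,1]$, and let $\U$ also contain a positive multiple of $1-(a_1-a_2)^2$. Then Theorem~\ref{T1} applies if all members of $\U$ are concave, and Theorem~\ref{T2} applies otherwise.
\item[(b)] Let $A=\{0,1\}$. Then Theorem~\ref{T1} applies if all members of $\U$ are additively separable, and Theorem~\ref{T2} applies otherwise.
\end{itemize}
\end{Cor}

Part (b) covers the class generated by $a_1$, $1-a_1$ and $a_1a_2$, for which $(P_C)$ is a minimum cut problem. So the failure is not caused by computational hardness.

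We now fix the network and remove all restrictions on the shape of the utilities. In the jurisdiction scheme each leader optimizes for the users whose neighborhoods lie inside its jurisdiction. Users on a boundary are ignored, and each of them loses at most $1$. With many actions, no regular $\Ob$-local game form has a better guarantee.

\begin{theorem}\label{T3}
Consider a network of degree $d$ with the unrestricted domain on $q\ge2$ actions. Let $\C_j\subseteq\Ob_j$ and $|\Ob_j|\le s$ for all $j$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there are $\eta>0$ and a finite, $\Ob$-local, budget balanced game form with local taxes such that, at every utility profile, every $\eta$-equilibrium has loss at most $\kappa(\Ob)+\varepsilon$ and satisfies $|\E t_i|\le\varepsilon$ for all $i$.
\item[(b)] We have
\[
\kappa(\Ob)-\frac{8s\ln d}{\ln q}\,N\ \le\ \Ls(\Ob)\ \le\ \kappa(\Ob).
\]
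In particular, $\Ls(\Ob)\to\kappa(\Ob)$ as $q\to\infty$.
\item[(c)] With $f(x):=x\ln(e/x)$ and $f(0):=0$, we have $\kappa(\Ob)/N\le3d^2f\big(\Ls(\Ob)/N\big)$. \hfill$\boxtimes$
\end{itemize}
\end{theorem}

In part (a) every user has expected payoff at least $-\varepsilon$. Participation is therefore rational up to $\varepsilon$ if a user outside the system receives $0$.

Let $\Ob^r_j$ be the ball of radius $r\ge1$ about $j$ in $G$. A family of networks is \emph{hyperfinite} if for every $\varepsilon>0$ there is $K$ such that, in each of its networks, deleting at most $\varepsilon N$ users leaves components of at most $K$ users. Grids of fixed dimension and planar networks of bounded degree are hyperfinite, and expanders are not; see \cite{HRT}.

\begin{Cor}\label{C2}
Fix $q\ge2$ and a family of networks of bounded degree with the unrestricted domain. Then $\Ls(\Ob^r)/N\to0$ as $r\to\infty$, uniformly over the family, if and only if the family is hyperfinite.
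\end{Cor}

Theorems~\ref{T1}, \ref{T2} and~\ref{T3} are proved in Appendices~\ref{AA}, \ref{AB} and~\ref{AC}. Appendix~\ref{AD} proves the corollaries and gives two examples.

\subsection{Implementation and scope of the results}

In Theorem~\ref{T1}, neither the number of messages nor the tolerance $\eta$ depends on $N$. Unlike the mechanism of \cite{ST}, our game form uses lotteries and is only approximately efficient.

A lottery shared by all actions has reach $N$, so Theorem~\ref{T2} does not exclude it. That theorem can be read as saying that a network operator, or some other source of a widely observed signal, is indispensable. Further rounds of local communication do not replace it. A finite protocol with $r$ rounds of exchange between neighbors, after which each action is computed from its owner's transcript, is in normal form a finite $\Ob^r$-local game form.

The lower bounds are worst case statements. They produce a utility profile with a bad NE, and do not assert that such profiles are generic. However, the same strategies form an $\eta$-equilibrium at every profile within $\eta/2$ in the supremum norm, and their loss there is smaller by at most $\eta N$. For approximate equilibria the failure thus occupies an open set. The lower bounds do not cover non-regular game forms, or implementation that disregards mixed equilibria.

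\section{Future directions}\label{S4}

Three questions remain. First, the constant $c$ in Theorem~\ref{T2} comes from a compactness argument, and the best loss per user for a given class, such as Shannon rates, is unknown. Second, for fixed $q$ and $d$, Theorem~\ref{T3} leaves a logarithmic gap. Third, we do not know whether every class with a mean can be implemented exactly by a regular local game form.

\appendices

\section{Proof of Theorem 1}\label{AA}

Claim~\ref{Cimp} shows that the game form enforces any scheme. Claim~\ref{Cpsi} constructs $\psi$. We then analyze the price scheme.

\begin{Cl}\label{Cimp}
Fix a scheme and $\delta>0$. If $\Lambda$ is large enough and $\eta=\Lambda^{-4}$, then for every utility profile and every $\eta$-equilibrium there is $z\in\prod_iZ_i$ such that, for all $i$:
\begin{itemize}
\item[(i)] $\|z_i-F_i(\theta_i,z_{\Pa_i})\|\le\delta$;
\item[(ii)] the law of $a_{\R_i}$ is within $\delta$, in $\TV$, of its law when all actions follow independent plans with laws $g_h(z_{\Pa_h})$;
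\item[(iii)] $|\E t_i-\sum_{j\in\R_i}\tau_{ji}(z_{\Pa_j})|\le\delta$.
\end{itemize}
The value of $\Lambda$ and the number of messages per user can be bounded in terms of $\delta$ and upper bounds on $d$, the sizes of the $X_i$, the dimensions and diameters of the $Z_i$, and the Lipschitz constants of the scheme.
\end{Cl}
\pf Let $C$ denote constants that depend only on these upper bounds. The penalties and test prices that $i$ receives do not depend on $m_i$, and neither does $T_i:=(T_{ih})_{h\in\Pa_i}$.

\emph{Reports.} The report $\hat\theta_i$ affects $i$'s payoff only when $i$ is tested. In that event $a_{\R_i}$ equals $i$'s choice unless another partner is tested, which has probability at most $d^2\Lambda^{-2}$. The expected utility of the choice, less its price, is
\[
u_i(x_i^0)+\frac1{2|X_i|}\sum_{x\in X_i}\int_{-1}^{\hat\theta_i(x)}(\theta_i(x)-\rho)\,d\rho
=\text{const}-\frac{\|\hat\theta_i-\theta_i\|^2}{4|X_i|}.
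\]
Consider the deviation that replaces $\hat\theta_i$ by the net point nearest to $\theta_i$ and keeps $y_i$. It gains at most $\eta$, so
\[
\Lambda^{-2}\,\frac{\E\|\hat\theta_i-\theta_i\|^2-\Lambda^{-2}}{4|X_i|}-2d^2\Lambda^{-4}\le\Lambda^{-4}.
\]
Hence $\E\|\hat\theta_i-\theta_i\|^2\le C\Lambda^{-2}$.

\emph{Estimates.} Let $\bar y_i:=\E T_i\in Y_i$ and $e_i:=(\E\|y_i-\bar y_i\|^2)^{1/2}$. Since $T_i$ is independent of $m_i$, the expected penalties of $i$ given $m_i$ equal $\Lambda\|y_i-\bar y_i\|^2$ plus a constant. The rest of $i$'s expected payoff depends on $y_i$ only through $g_i$ and $\tau_{ii}$, so it is $C$-Lipschitz in $y_i$. Replacing $y_i$ by the net point nearest to $\bar y_i$ therefore gives
\[
\Lambda e_i^2-\Lambda^{-1}-C(e_i+\Lambda^{-1})\le\Lambda^{-4}.
\]
Hence $e_i\le C/\Lambda$.

\emph{Conclusion.} Each message is thus within $C/\Lambda$ in $L^2$ of $(\theta_i,\bar y_i)$. By the Lipschitz property, each target in \eqref{targets} is within $C/\Lambda$ in $L^2$ of its value at $(\theta,\bar y)$, and hence also of its own expectation. It follows that
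\[
\|\bar y_{ih}-F_h(\theta_h,\bar y_h)\|\le C/\Lambda\quad(h\ne i),\qquad
\|\bar y_{hh}-\bar y_{h'h}\|\le C/\Lambda,
\]
and that each penalty has expectation at most $\Lambda\cdot C\Lambda^{-2}$. Put $z_h:=\bar y_{hh}$. The displayed bounds give $\|z_h-F_h(\theta_h,\bar y_h)\|\le C/\Lambda$ and $\|\bar y_i-z_{\Pa_i}\|\le C/\Lambda$. So (i) holds with error $C/\Lambda$, and $\E\|y_i-z_{\Pa_i}\|\le C/\Lambda$.

Unless a partner of $i$ is tested, $a_{\R_i}$ is read from at most $d$ plans, which are independent given the messages. This gives (ii) with error $C/\Lambda$. User $i$ pays or receives at most $C$ penalties and test prices, each of expected size at most $C/\Lambda$. This gives (iii) with error $C/\Lambda$. Take $\Lambda\ge\max(1,C/\delta)$. \eop

A \emph{$\delta$-rounding} is a measurable map $a\mapsto[a]$ from $A$ to a finite set $B\subseteq A$ such that $|u(a)-u([a])|\le\delta$ for all $u\in\U$ and $a\in A^k$, where the map acts on each coordinate. One exists for every $\delta>0$, because $\U$ is equicontinuous by the Arzel\`a--Ascoli theorem. We write $[\nu]$ for the image of a measure $\nu$.

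\begin{Cl}\label{Cpsi}
Let $\U$ have a mean, and fix a $\delta$-rounding. There is a Lipschitz map $\psi:\Delta(B)\to\Delta(B)$ such that for all $u\in\U$, $\nu\in\Delta(B^k)$ and $p_1,\dots,p_k\in\Delta(B)$,
\[
\ip{u}{\textstyle\bigotimes_l\psi(p_l)}\ \ge\ \ip{u}{\nu}-\sum_l\TV(\nu_l,p_l)-2\delta.
\]
\end{Cl}
\pf Choose finitely many points $p^e\in\Delta(B)$ and a Lipschitz partition of unity $(w_e)$ such that $w_e(p)>0$ implies $\TV(p,p^e)\le\delta/k$. Put $\psi(p):=\sum_ew_e(p)[\varphi(p^e)]$, where $\varphi$ is the mean.

Suppose $w_{e_l}(p_l)>0$ for each $l$. Modifying each coordinate of $\nu$ by a maximal coupling gives a measure $\nu'$ with marginals $p^{e_l}$ and $\TV(\nu,\nu')\le\sum_l\TV(\nu_l,p_l)+\delta$. By \eqref{jensen},
\[
\ip{u}{\textstyle\bigotimes_l[\varphi(p^{e_l})]}\ge\ip{u}{\nu'}-\delta\ge\ip{u}{\nu}-\sum_l\TV(\nu_l,p_l)-2\delta.
\]
Average this inequality with weights $\prod_lw_{e_l}(p_l)$. \eop

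\noindent{\bf Completion of the proof.} Let $\delta=\varepsilon/8$, and use the price scheme with a $\delta$-rounding, $b^0=[a^0]$ and $\beta=k|B|/\delta$. Apply Claim~\ref{Cimp} with error $\delta':=\delta|B|^{-k/2}/(1+k\beta)$. The bounds that it requires depend only on $\U$, $d$ and $\varepsilon$, so the same is true of $K$ and $\eta$.

Take an $\eta$-equilibrium and the corresponding $z$. Since $|\theta_i-\pi_i|\le1+k\beta$, property (i) and \eqref{gibbs} give
\begin{equation}\label{demand}
\ip{u_i-\pi_i}{z_i}\ge u_i(x)-\pi_i(x)-2\delta\qquad\text{for all }x\in B^k.
\end{equation}
By (ii) and (iii), the expected payoff of $i$ is at least $V_i-2\delta$, where
\[
V_i:=\ip{u_i}{\textstyle\bigotimes_l\psi(p_{j(i,l)})}-\sum_l\ip{\pi_{il}}{p_{j(i,l)}}+\pi_i(b^0).
\]
Here and below, $\pi_i$ is applied to the coordinates listed by $i$. Put $e_l:=\|z_{il}-p_{j(i,l)}\|$. Then $\ip{\pi_{il}}{z_{il}-p_{j(i,l)}}=\beta e_l^2$ and $\TV(z_{il},p_{j(i,l)})\le\frac12|B|^{1/2}e_l$. Claim~\ref{Cpsi} gives
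\[
V_i\ge\ip{u_i-\pi_i}{z_i}+\pi_i(b^0)-2\delta+\sum_l\Big(\beta e_l^2-\tfrac12|B|^{1/2}e_l\Big).
\]
Each term of the last sum is at least $-|B|/(16\beta)\ge-\delta/k$. Combining this with \eqref{demand} and the rounding error, we obtain for every $a\in A^{\N}$,
\begin{equation}\label{lindahl}
\text{expected payoff of }i\ \ge\ u_i(a_{\R_i})-\pi_i([a])+\pi_i([a^0])-8\delta.
\end{equation}
Taking $a=a^0$ proves (a). For (b), let $a$ solve $(P_C)$ and sum \eqref{lindahl} over $i$. The taxes cancel on the left, and the prices cancel on the right. \eop

\section{Proof of Theorem 2}\label{AB}

Claim~\ref{Cfix} turns any correlated lottery that the game form cannot imitate into a bad equilibrium. Claim~\ref{Cconc} derives a finite obstruction from the absence of a mean. We then embed that obstruction in a network.

\begin{Cl}\label{Cfix}
Fix a regular game form for Model (M) and $\nu\in\Delta(A^{\N})$. There are a utility profile and a NE at that profile, with action law $\mu$, whose loss is at least
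\[
\sum_{i\in\N}\ \max_{v\in\U_i}\ \ip{v}{\nu-\mu}.
\]
\end{Cl}
\pf Let $\mu(\sigma)$ be the action law under mixed messages $\sigma$. Add a fictitious player who chooses $u\in\prod_i\U_i$ and receives $\sum_i\ip{u_i}{\nu-\mu(\sigma)}$. User $i$ chooses $\sigma_i\in\Delta(M_i)$ and receives its expected payoff under $u_i$.

All strategy sets are compact convex subsets of locally convex spaces. By regularity, each payoff is jointly continuous, and it is affine in the player's own strategy. The best reply correspondence thus has a closed graph and nonempty convex values, so it has a fixed point $(u,\sigma)$ \cite{Gli}.

At the fixed point, $\sigma$ is a NE at $u$, and each $u_i$ maximizes $\ip{v}{\nu-\mu(\sigma)}$ over $v\in\U_i$. The claim follows from $W^*(u)\ge\sum_i\ip{u_i}{\nu}$. \eop

A map on strings may treat their positions differently, whereas a mean sees only a distribution. The next claim removes this difference by concentration of measure, in the spirit of \cite{GM}.

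\begin{Cl}\label{Cconc}
If $\U$ has no mean, there are $\delta>0$, a $\delta$-rounding to a set $B$, and an integer $n$ with the following property. For every map $\Phi:B^n\to\Delta(B)$ there are $u\in\U$ and $x_1,\dots,x_k\in B^n$ with
\begin{equation}\label{gap}
\frac1n\sum_{t=1}^nu(x_{1t},\dots,x_{kt})\ \ge\ \ip{u}{\textstyle\bigotimes_l\Phi(x_l)}+4\delta.
\end{equation}
\end{Cl}
\pf The space of all maps $\varphi:\Delta(A)\to\Delta(A)$ is compact in the product topology. For each pair $(u,\nu)$, the violation $\ip{u}{\nu}-\ip{u}{\bigotimes_l\varphi(\nu_l)}$ is continuous in $\varphi$. Every $\varphi$ has a positive violation for some pair. By compactness, there are finitely many pairs and $\delta>0$ such that every $\varphi$ has violation at least $8\delta$ for one of them.

Fix a $\delta$-rounding. Given $\chi:\Delta(B)\to\Delta(B)$, apply the above to $\varphi(p):=\chi([p])$ and round the resulting measure. We obtain $u\in\U$ and $\nu\in\Delta(B^k)$ with
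\begin{equation}\label{gap7}
\ip{u}{\nu}\ge\ip{u}{\textstyle\bigotimes_l\chi(\nu_l)}+7\delta.
\end{equation}

Put $\gamma:=\delta/k$, and partition $\Delta(B)$ into $S$ cells of $\TV$-diameter at most $\gamma$. Choose $n$ with $kSe^{-\gamma^2n}+e^{-2\delta^2n}<1$. Now let $\Phi$ be given. For each $p\in\Delta(B)$, some cell has a preimage $D_p\subseteq B^n$ under $\Phi$ with $p^{\otimes n}(D_p)\ge1/S$. Let $\chi(p)$ be a point of that cell, and take $u,\nu$ from \eqref{gap7}.

For any product measure on $B^n$ and any nonempty set $D$, the Hamming distance to $D$ satisfies
\[
\Pr(D)\,\Pr\big(\mathrm{dist}(x,D)\ge\gamma n\big)\le e^{-\gamma^2n}.
\]
Indeed, if the distance has expectation $\alpha n$, the bounded differences inequality \cite{McD} bounds the two factors by $e^{-2\alpha^2n}$ and $e^{-2\max(\gamma-\alpha,0)^2n}$.

Draw a $k\times n$ array whose columns are independent with law $\nu$. Row $l$ has law $\nu_l^{\otimes n}$, so it is within distance $\gamma n$ of $D_{\nu_l}$ except with probability $Se^{-\gamma^2n}$. The average of $u$ over the columns is at least $\ip{u}{\nu}-\delta$ except with probability $e^{-2\delta^2n}$. By the choice of $n$, some array has all these properties.

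Replace row $l$ of this array by a nearest point $x_l\in D_{\nu_l}$. At most $\delta n$ columns change, so the average of $u$ remains at least $\ip{u}{\nu}-2\delta$. Also $\TV(\bigotimes_l\Phi(x_l),\bigotimes_l\chi(\nu_l))\le k\gamma=\delta$. Now \eqref{gap7} gives \eqref{gap}. \eop

\noindent{\bf The network.} We index actions by strings, as in the long code \cite{BGS}, and connect copies of them through an expander. For arbitrarily large $D$ there are infinitely many simple $D$-regular graphs whose transition matrix has norm at most $2/\sqrt D$ on the functions of mean zero \cite{LPS}. Fix such a $D\ge k$ with $|B|^k(2k/\sqrt D+k^2/D)\le\delta$. Let $H$ be one of these graphs, with $V$ vertices. A \emph{path} is a walk $(v_1,\dots,v_k)$ in $H$ with distinct vertices. The number $Q$ of paths satisfies $V\le Q\le VD^{k-1}$.

A \emph{site} is a pair $(x,v)$ with $x\in B^n$ and $v$ a vertex of $H$. There is one user for each \emph{label} $(x_1,\dots,x_k)\in(B^n)^k$ and each path $(v_1,\dots,v_k)$, and this user lists the sites $(x_1,v_1),\dots,(x_k,v_k)$. Then $N=|B|^{nk}Q$ is at least the number of sites, so we may identify the sites with the actions of distinct users. Let $\R_i$ consist of $i$'s list together with $i,i+1,i+2$ modulo $N$. This is a $\U$-network, and its degree is bounded independently of $V$.

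\begin{Cl}\label{Cnet}
There is $c_0>0$, independent of $V$, such that the following holds. For any game form of reach at most $c_0N$ and any independent mixed messages, there is $\Phi:B^n\to\Delta(B)$ such that for every label $(x_1,\dots,x_k)$ and every $u\in\U$,
\[
\frac1Q\sum_{\text{paths}}\E\,u\big(a_{(x_1,v_1)},\dots,a_{(x_k,v_k)}\big)\ \le\ \ip{u}{\textstyle\bigotimes_l\Phi(x_l)}+3\delta.
\]
\end{Cl}
\pf Let $\hat p_x$ be the empirical distribution of the $V$ rounded actions $[a_{(x,v)}]$, and put $\Phi(x):=\E\hat p_x$.

Let $S_1,\dots,S_k$ be sets of vertices. The probability that a stationary random walk has $v_l\in S_l$ for all $l$ is within $2k/\sqrt D$ of $\prod_l(|S_l|/V)$. To see this, write the probability as a product of transition matrices and coordinate projections, all of norm at most $1$, and replace the transition matrices one at a time by the projection on constants. The walk repeats a vertex with probability at most $k^2/D$, and otherwise it is a uniform path. So, for every action profile, the distribution of the rounded $k$-tuple along a uniform path is within $\delta$, in $\TV$, of $\bigotimes_l\hat p_{x_l}$.

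Next, let the reach be at most $b$, and let $f_j$ be bounded functions of $\omega_{\Ob_j}$. The signals are independent, so we have the orthogonal Hoeffding decomposition $f_j-\E f_j=\sum_{\emptyset\ne I\subseteq\Ob_j}f_{j,I}$. Each nonempty $I$ is contained in at most $b$ sets $\Ob_j$. By the Cauchy--Schwarz inequality,
\[
\mathrm{Var}\Big(\sum_jf_j\Big)=\sum_I\E\Big(\sum_jf_{j,I}\Big)^2\le b\sum_j\mathrm{Var}(f_j).
\]
Applying this to indicators gives $\E\,\TV(\hat p_x,\Phi(x))\le|B|\sqrt{b/V}$. Since $N/V\le|B|^{nk}D^{k-1}$, we can choose $c_0$, independent of $V$, so that this is at most $\delta/k$ whenever $b\le c_0N$.

Rounding, passing to $\bigotimes_l\hat p_{x_l}$, and passing to $\bigotimes_l\Phi(x_l)$ now each change the expected average of $u$ by at most $\delta$. \eop

\noindent{\bf Completion of the proof.} Let $\nu$ be the lottery that picks $t\in\{1,\dots,n\}$ uniformly and gives each site $(x,v)$ the action $x_t$, with all other actions fixed. Given a regular game form of reach at most $c_0N$, take the NE of Claim~\ref{Cfix} and its map $\Phi$ from Claim~\ref{Cnet}. Claim~\ref{Cconc} then supplies a function $u$ and a label.

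Under $\nu$, the expectation of $u$ for each user with this label is the left side of \eqref{gap}. In the bound of Claim~\ref{Cfix}, take $v=u$ for these $Q$ users and $v=0$ for all others. The loss is at least $(4\delta-3\delta)Q=\delta|B|^{-nk}N$. The theorem follows with $c=\min(c_0,\delta|B|^{-nk})$. \eop

\section{Proof of Theorem 3}\label{AC}

\noindent{\bf Part (a).} Use the jurisdiction scheme with $\beta=2N(\ln q)/\varepsilon$, and apply Claim~\ref{Cimp} with $\delta=\varepsilon/(6N^2)$. Summing property (i) along the path of a served user $i$ gives $\|z^i_{\ell(i)}-\theta_i\|\le N\delta$.

Let $a^*$ solve $(P_C)$. The neighborhood of a served user lies in one jurisdiction, and $\sum_h|J_h|=N$. By \eqref{gibbs} and property (ii), the total expected utility of the served users falls short of its value at $a^*$ by at most
\[
N(\ln q)/\beta+2N^2\delta+N\delta\le\varepsilon.
\]
Each of the other $\kappa(\Ob)$ users loses at most $1$. Property (iii) bounds the taxes. \eop

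In particular $\Ls(\Ob)\le\kappa(\Ob)$. For the lower bounds we extract a random leader map from an arbitrary equilibrium. In the next two claims, $\omega_1,\dots,\omega_N$ are independent, and each $a_j\in A$ is a function of $\omega_{\Ob_j}$.

\begin{Cl}\label{Clead}
Let $o_i:=\sum_{c\in A}\min\{1/q,\ \Pr(a_j=c\text{ for all }j\in\R_i)\}$. There is a random leader map that serves each $i$ with probability at least $o_i-8s\ln d/\ln q$.
\end{Cl}
\pf We reveal the signals in order. The leader of $j$ will be the user whose signal first makes the realized value of $a_j$ sufficiently likely. For $0\le t\le N$ let
\[
P_t^j(c):=\Pr(a_j=c\mid\omega_1,\dots,\omega_t),\qquad L_t^j:=\ln P_t^j(a_j).
\]
Almost surely the $L_t^j$ are finite, $L_N^j=0$, and $L_t^j=L_{t-1}^j$ for $t\notin\Ob_j$. Draw an independent threshold $\zeta$, uniform on $[-\ln q,0]$, and let $t_j$ be the first $t$ with $L_t^j\ge\zeta$. If $t_j\ge1$ then $t_j\in\Ob_j$, and we put $\ell(j):=t_j$. Otherwise we put $\ell(j):=j$.

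Let $E_i$ be the event that all actions in $\R_i$ are equal. User $i$ is served if $t_i\ge1$ and $t_j=t_i$ for all $j\in\R_i$. We examine these two conditions on $E_i$.

First, $t_i=0$ exactly when $a_i$ takes a value whose probability is at least $e^{\zeta}$. There are at most $e^{-\zeta}$ such values, and each contributes at most $1/q$ to $o_i$. Hence
\begin{equation}\label{first}
\Pr(E_i,\ t_i\ge1)\ \ge\ o_i-\E e^{-\zeta}/q\ \ge\ o_i-1/\ln q.
\end{equation}

Second, fix users $j,h$ and $y>0$. For $c\in A$, let $\tau$ be the first $t$ with $P_t^h(c)>e^yP_t^j(c)$, or $\infty$ if there is none. Since $\tau$ is a stopping time,
\[
\Pr(a_j=c,\ \tau<\infty)=\E[P^j_\tau(c);\tau<\infty]\le e^{-y}\,\E[P^h_\tau(c);\tau<\infty]\le e^{-y}\Pr(a_h=c).
\]
Summing over $c$ shows that $\Pr\big(a_j=a_h,\ \max_t(L^h_t-L^j_t)>y\big)\le e^{-y}$. Put $D_i:=\max_{j\in\R_i}\max_t|L_t^j-L_t^i|$. Then $\Pr(E_i,\ D_i>y)\le\min(1,2de^{-y})$, and integration gives $\E[D_i;E_i]\le1+\ln2d$.

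The sequence $(L_t^i)_t$ takes at most $s+1$ values. If $\zeta$ is farther than $D_i$ from each of them, then $t_j=t_i$ for all $j\in\R_i$. Since $\zeta$ is independent of the signals,
\begin{equation}\label{second}
\Pr(E_i,\ t_j\ne t_i\text{ for some }j\in\R_i)\le\frac{2(s+1)(1+\ln2d)}{\ln q}.
\end{equation}
Subtract \eqref{second} from \eqref{first}, and note that $1+2(s+1)(1+\ln2d)\le8s\ln d$ because $s,d\ge3$. \eop

\noindent{\bf Part (b).} Given a regular $\Ob$-local game form, apply Claim~\ref{Cfix} to the lottery $\nu$ that gives all users the same uniformly random action. In the unrestricted domain, $\max_{v\in\U_i}\ip{v}{\nu-\mu}$ is the total variation distance between the two laws of $a_{\R_i}$. Here that distance is $1-o_i$. By Claim~\ref{Clead}, some leader map fails to serve at most $\sum_i(1-o_i)+8sN\ln d/\ln q$ users. So the loss is at least $\kappa(\Ob)-8sN\ln d/\ln q$. \eop

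The next claim adapts the leader coupling of \cite{HRT}, with entropy as in \cite{PK}, to neighborhoods and to biased actions. The sampling step is that of \cite{KT}.

\begin{Cl}\label{Cent}
Fix distinct $c_0,c_1\in A$. Let $\delta_i$ be the total variation distance between the law of $a_{\R_i}$ and the uniform law on the two constant profiles with these values. There is a random leader map that fails to serve each $i$ with probability at most $3d^2f(\delta_i)$.
\end{Cl}
\pf Let $b_j$ be the indicator of $a_j=c_1$, and let $I_j(t):=I(b_j;\omega_t\mid\omega_1,\dots,\omega_{t-1})$ be the conditional mutual information in bits. Then $I_j(t)\in[0,1]$, it vanishes for $t\notin\Ob_j$, and $\sum_tI_j(t)$ is the entropy $H(b_j)$. Draw one sequence of independent uniform points $(t,y)\in\N\times[0,1]$. Let $\ell(j)$ be the $t$ of the first point with $y<I_j(t)$, or $\ell(j)=j$ if $H(b_j)=0$.

The bound exceeds $1$ if $\delta_i>1/4$, so assume $\delta_i\le1/4$. Then $H(b_j)\ge1/2$ for all $j\in\R_i$. Take maxima and minima over $j\in\R_i$. User $i$ is served if the first point below $\max_jI_j$ is also below $\min_jI_j$. Hence
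\[
\Pr(i\text{ is not served})\le2\sum_t\big(\max_jI_j(t)-\min_jI_j(t)\big).
\]
Define $I_*(t)$ in the same way as $I_j(t)$, with the vector $b_{\R_i}$ in place of $b_j$. Since $I_*\ge I_j$ for $j\in\R_i$, the right side is at most
\[
2\sum_{j\in\R_i}\sum_t\big(I_*(t)-I_j(t)\big)=2\sum_{j\in\R_i}H(b_{\R_i}\mid b_j).
\]
The vector $b_{\R_i}$ is constant with probability at least $1-\delta_i$. Fano's inequality gives
\[
H(b_{\R_i}\mid b_j)\le\delta_i\log_2(e/\delta_i)+(d-1)\delta_i\le d\,\delta_i\log_2(e/\delta_i).
\]
The claim follows because $2/\ln2<3$. \eop

\noindent{\bf Part (c).} Apply Claim~\ref{Cfix} to the lottery that gives all users the same action, uniform on $\{c_0,c_1\}$. The loss is at least $\sum_i\delta_i$. By Claim~\ref{Cent} and the concavity of $f$,
\[
\kappa(\Ob)\le3d^2\sum_if(\delta_i)\le3d^2Nf\Big(\frac1N\sum_i\delta_i\Big).
\]
Every loss is at most $N$, and $f$ is continuous and increasing on $[0,1]$. Taking the infimum over game forms proves (c). \eop

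\section{Proofs of the corollaries, and two examples}\label{AD}

\noindent{\bf Proof of Corollary~\ref{C1}.} Concave classes and additively separable classes have means. Conversely, let $\varphi$ be a mean. Applying \eqref{jensen} to $a_1$ and $1-a_1$ shows that $\varphi(p)$ and $p$ have the same expectation.

(a) Let $\nu$ make all coordinates equal, with law $p$, and apply \eqref{jensen} to $1-(a_1-a_2)^2$. Two independent samples from $\varphi(p)$ must then agree almost surely. So $\varphi(p)$ is the point mass at the expectation of $p$, and \eqref{jensen} says that every $u\in\U$ is concave.

(b) Here $\varphi(p)=p$. By \eqref{jensen}, the uniform measure on $\{0,1\}^k$ maximizes $\ip{u}{\nu}$ among measures with uniform marginals. It has full support, so $u$ is orthogonal to every signed measure whose marginals are zero. Hence $u$ is a sum of functions of single coordinates. \eop

\noindent{\bf Proof of Corollary~\ref{C2}.} By Theorem~\ref{T3}(a) and (c), we may replace $\Ls$ by $\kappa$.

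Suppose that deleting a set $S$ leaves components of at most $K$ users. Choose one leader in each component, and let the members of $S$ lead themselves. This is a leader map for $\Ob^K$. It serves every $i$ with $\R_i\cap S=\emptyset$, so $\kappa(\Ob^K)\le d|S|$.

Conversely, take an optimal leader map for $\Ob^r$ and delete the $\kappa(\Ob^r)$ users that it does not serve. Adjacent served users have the same leader. Each remaining component therefore lies in a ball of radius $r$, and has at most $(2d)^{r+1}$ users. \eop

\noindent{\bf Shannon rates.} Let $u(a,b)=\ln(1+a/(1+3b))$ on $[0,1]^2$. Using $a^2\le a$ and $b^2\le b$,
\[
2(1+3a)(1+3b)-(1+a+3b)(1+b+3a)\ \ge\ (1-a)(1-b)+7ab.
\]
Hence $u(a,b)+u(b,a)\le\ln2$, with equality only at $(1,0)$ and $(0,1)$. Let $\nu$ be uniform on these two points. It has equal marginals, and $\ip{u}{\nu}=\frac12\ln2$. An independent, identically distributed pair cannot be confined to these two points, so under any such pair the expectation of $u$ is strictly less than $\frac12\ln2$. Thus no map $\varphi$ satisfies \eqref{jensen}.

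\medskip
\noindent{\bf A ring.} Let $\R_i=\{i-1,i,i+1\}$ modulo $N$, where $N$ is a multiple of $2r+1$ and $N>2r+1$. Under $\Ob^r$, a jurisdiction $J$ lies in an arc of $2r+1$ users, and its extreme members are not served. At most $|J|(2r-1)/(2r+1)$ of its members are therefore served, with equality for a full arc. Hence
\[
\lim_{q\to\infty}\Ls(\Ob^r)=\kappa(\Ob^r)=\frac{2N}{2r+1}.
\]
For $r=1$ we have $\Ob_j^1=\C_j$, the locality of \cite{ST}. On this network the least loss is $0$ for every concave class. For unrestricted utilities it tends to two thirds of the whole range of welfare.

\end{document}
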